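# The Wealth of the Universal Portfolio on an Arbitrary Market

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give one formula that approximates the wealth of Cover's universal portfolio on every market sequence. Let $x_1,\dots,x_n$ be nonzero, nonnegative vectors of price relatives for $m$ stocks, and let $S_n(b)=\prod_i b^tx_i$. The universal wealth $\hat S_n$ is the average of $S_n(b)$ over all portfolios $b$, and the target $S_n^*$ is the maximum. Cover found the asymptotics of $\hat S_n/S_n^*$ for fixed $m$ and bounded markets having a nondegenerate limit with all stocks active.

Let $J_n(b)$ be the sensitivity matrix, and define

$$\tilde S_n=(m-1)!\,\max_{b,\Sigma}\ S_n(b)\,e^{-\frac n2\operatorname{tr}J_n(b)\Sigma}\,|2\pi e\Sigma|^{1/2},$$

where the covariance $\Sigma$ must give the $j$th portfolio weight a variance of at most $eb_j^2/2\pi$. We prove that for all $m$, all $n$ and all such sequences,

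$$e^{-C\Delta_n}\tilde S_n\le \hat S_n\le\tilde S_n .$$

Here $C$ is an absolute constant, and $\Delta_n\le 1+2\operatorname{rank}J_n$ is read off from the maximizer. This determines the regret $\ln(S_n^*/\hat S_n)$ on each sequence, up to an absolute factor and an additive constant. For bounded nondegenerate markets with boundedly many active stocks, the others being inactive by a fixed margin, the relative error is $O(m/n)$ as $m/n\to0$. When all stocks are active and $J_n$ is nonsingular, we also bound the error of Cover's own formula on both sides, with explicit constants.

## 1 Introduction.

We ask how much the universal portfolio of Cover (1991) earns on a given sequence of prices. The sequence is arbitrary, and the number of stocks may even exceed the number of days.

Let $m\ge2$, and let $x_1,\dots,x_n\in\mathbf R^m_+$ be nonzero vectors of price relatives. Let $B$ be the simplex of portfolios. Rebalancing daily to $b\in B$ yields $S_n(b)=\prod_{i}b^tx_i$, and the best choice $b^*$ in hindsight yields $S_n^*$. Stock $j$ is *active* if $b_j^*>0$. The universal portfolio yields

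$$\hat S_n=(m-1)!\int_BS_n(b)\,db, \tag{1}$$

where $db$ is Lebesgue measure in the first $m-1$ coordinates.

For $x\in\mathbf R^m$ write $x'=(x_1-x_m,\dots,x_{m-1}-x_m)^t$, and let $e_j$ be the $j$th basis vector. For $b$ in the interior of $B$, put

$$y_i=\frac{x_i'}{b^tx_i},\qquad u_j=\frac{e_j'}{b_j},\qquad nJ_n(b)=\sum_{i=1}^ny_iy_i^t. \tag{2}$$

Then $J_n(b)$ is Cover's sensitivity matrix. Its rank does not depend on $b$ and is at most $\min(m-1,n)$. With $|\cdot|$ denoting determinant, Cover's main theorem (his Theorem 4) states that

$$\hat S_n\sim L_n:=S_n^*\,(m-1)!\,(2\pi/n)^{(m-1)/2}\,|J_n(b^*)|^{-1/2}. \tag{3}$$

It assumes that $m$ is fixed and that the price relatives are bounded above and away from zero. It also assumes that, along a subsequence, $\frac1n\ln S_n(b)$ increases to a smooth strictly concave limit with an interior maximum, and that $b^*$ and $J_n(b^*)$ converge. A dominated stock, a redundant stock, or a large number of stocks can each make (3) false.

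We propose a formula that needs none of these assumptions. Let $\tau=e/2\pi$. Call $(b,\Sigma)$ *admissible* if $b$ is interior, $\Sigma$ is a positive definite $(m-1)\times(m-1)$ matrix, and $u_j^t\Sigma u_j\le\tau$ for $j=1,\dots,m$. Define

$$\tilde S_n=(m-1)!\max_{(b,\Sigma)\ \mathrm{admissible}}S_n(b)\,e^{-\frac n2\operatorname{tr}J_n(b)\Sigma}\,|2\pi e\Sigma|^{1/2}. \tag{4}$$

Our main result, Theorem 2, is that on every sequence

$$0\le\ln(\tilde S_n/\hat S_n)\le C\Delta_n\le C(1+2\operatorname{rank}J_n), \tag{5}$$

where $C$ is an absolute constant. The quantity $\Delta_n$ is small when no single day has much influence and each stock is either clearly active or clearly inactive. Section 7 verifies this for regular markets with boundedly many active stocks and $m=o(n)$. Theorem 1 treats the case in which all stocks are active and $J_n$ is nonsingular, and gives a finite sample form of (3) itself.

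Much of the later work on universal portfolios concerns guarantees for the regret $\ln(S_n^*/\hat S_n)$. Cover and Ordentlich (1996) proved the bound $(m-1)\ln(n+1)$ and halved its coefficient by a change of weighting. Ordentlich and Cover (1998) found the exact minimax regret. Hazan and Kale (2015) replaced $n$ by the quadratic variation when price relatives are bounded below. These results do not determine the wealth on a given sequence. Continuous time counterparts of (3) appear in Jamshidian (1992) and Chiu (2024).

There is also general theory for integrals like (1). Katsevich (2024) justifies Laplace's method for $m^2\ll n$, and Katsevich and Katsevich (2026) go further with correction terms. Both require a nondegenerate interior maximum and control of derivatives around it. Boundary maxima in fixed dimension are treated by Bochkina and Green (2014) and Lee (2026).

Two works are closest to ours. Jézéquel, Ostrovskii and Gaillard (2022) use a Gaussian variational approximation to a regularized form of (1), and bound its logarithmic error by $O(m\ln(n+m))$. That is the order of the worst case regret itself. Barvinok and Rudelson (2022) estimate the volume of a polytope, cut from an orthant by $r$ equations, within a factor $e^{O(r)}$ by a convex program and a determinant. Inequality (5) is uniform in the way theirs is, and its error also tends to zero in regular cases, including boundary cases.

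## 2 Elementary Properties.

We first put (1) in local coordinates and then describe the maximizer in (4). We allow $n=0$, with $S_0(b)=1$ and $nJ_n=0$.

For $z\in\mathbf R^{m-1}$ let $\bar z=(z_1,\dots,z_{m-1},-\sum z_j)^t$, so that $x^t\bar z=(x')^tz$. Substituting $b+\bar z$ in (1) gives, for any interior $b$,

$$\hat S_n=(m-1)!\,S_n(b)\,Q,\qquad Q=\int_{\{z:\ u_j^tz\ge-1\ \forall j\}}\ \prod_i(1+y_i^tz)\,dz. \tag{6}$$

Each $y_i$ is a convex combination of the $u_j$:

$$y_i=\sum_j\frac{b_jx_{ij}}{b^tx_i}\,u_j. \tag{7}$$

For an admissible pair define

$$h_i=y_i^t\Sigma y_i,\qquad v_j=u_j^t\Sigma u_j/\tau,\qquad d=\sum_ih_i=n\operatorname{tr}J_n(b)\Sigma .$$

We call $h_i$ the *influence* of day $i$ and $d$ the *effective dimension*. Admissibility and (7) give $0<v_j\le1$ and $h_i\le\tau<1/2$.

**Proposition 1** (*The formula is a concave program*)**:** In the variables $b$ and $P=\Sigma^{1/2}$, the admissible set is convex and the logarithm of the objective in (4) is concave. The maximum is attained.

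**Proof:** The constraints read $\|Pe_j'\|\le\sqrt\tau\,b_j$, so they are convex. Up to a constant, the logarithm of the objective is

$$\ln|P|+\sum_i\phi(b^tx_i,\|Px_i'\|),\qquad \phi(p,s)=\ln p-\frac{s^2}{2p^2}.$$

The Hessian of $-\phi$ has positive diagonal and determinant $(p^2-s^2)/p^6$. Thus $\phi$ is concave, and nonincreasing in $s$, on $0\le s\le p$. Admissible pairs lie in this region because $h_i\le1$. This proves concavity.

Admissible matrices are bounded, and so is $S_n(b)$. Along a maximizing sequence $|\Sigma|$ is therefore bounded away from zero. Hence so are the least eigenvalue of $\Sigma$ and, by the constraints, every $b_j$. Compactness gives a maximizer. □

**Proposition 2** (*Optimality conditions*)**:** At any maximizer there are numbers $\omega_j\in[0,1]$, with $v_j=1$ whenever $\omega_j>0$, such that

$$\Sigma^{-1}=\sum_iy_iy_i^t+\frac1\tau\sum_j\omega_ju_ju_j^t, \tag{8}$$

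$$\sum_i(1+h_i)y_i+\sum_j\omega_ju_j=0. \tag{9}$$

Moreover,

$$\sum_j(1-\omega_j)=1+d,\qquad d\le\operatorname{rank}J_n, \tag{10}$$

$$\tilde S_n=(m-1)!\,S_n(b)\,|2\pi\Sigma|^{1/2}\,e^{\frac12\sum_j\omega_j}. \tag{11}$$

**Proof:** Shrinking $\Sigma$ decreases every $v_j$ at a strictly negative rate, so the Kuhn–Tucker conditions hold. The Lagrangian is

$$\ln S_n(b)-\tfrac12\sum_i h_i+\tfrac12\ln|\Sigma|-\tfrac12\sum_j\omega_j(v_j-1),\qquad\omega_j\ge0.$$

Differentiating in $\Sigma$ gives (8). The gradients in $b$ of $\ln S_n$, $h_i$ and $v_j$ are $\sum y_i$, $-2h_iy_i$ and $-2v_ju_j$. Since $\omega_jv_j=\omega_j$, this gives (9).

Multiply (8) on both sides by $\Sigma^{1/2}$. The terms are nonnegative definite, they sum to $I$, and their traces are $h_i$ and $\omega_j$. Each has rank at most one, so $\omega_j\le1$. The sum over days has trace $d$ and eigenvalues at most one, so $d\le\operatorname{rank}J_n$. The total trace is $d+\sum\omega_j=m-1$, which gives (11) and the identity in (10). □

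## 3 The Reason the Formula Works.

This section is motivation and is not used in the proofs.

The logarithm of $\int_BS_n$ is the maximum, over distributions on $B$, of expected log wealth plus entropy. If we try a normal distribution with mean $b$ and covariance $\Sigma$, and expand $\ln S_n$ to second order, we obtain the objective in (4).

The weight of an inactive stock, however, is nearly exponential. An exponential variable with mean $b_j$ has entropy $1+\ln b_j$, the most that a positive variable with this mean can have. A normal variable has the same entropy when its variance is $\tau b_j^2$. This is the origin of the constraint. The multiplier $\omega_j$ is zero for a clearly active stock and near one for a clearly inactive stock, and the formula assigns the right entropy to both.

## 4 Preliminaries.

Throughout, $C$ denotes an absolute constant that may change from line to line, and $N$ is a standard normal variable. We use Stirling's bound $\Gamma(k)\le\sqrt{2\pi/k}\,(k/e)^ke^{1/(12k)}$ for $k>0$, and the following published facts.

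**(A)** (Prékopa (1973).) Marginals of log-concave functions are log-concave. Linear images of a vector with independent log-concave coordinates are log-concave.

**(B)** (Brascamp and Lieb (1976), in the form of Ball (1991).) If unit vectors $\theta_k$ and weights $\gamma_k>0$ satisfy $\sum\gamma_k\theta_k\theta_k^t=I$, then for measurable $F_k\ge0$,

$$\int\prod_kF_k(\theta_k^tw)^{\gamma_k}dw\le\prod_k\Big(\int F_k\Big)^{\gamma_k}.$$

Suppose that $\Sigma^{-1}=\sum w_kp_kp_k^t$ with $w_k>0$ and $p_k\ne0$. Put $s_k^2=p_k^t\Sigma p_k$ and $\gamma_k=w_ks_k^2$. Taking $\theta_k=\Sigma^{1/2}p_k/s_k$ and noting that $\sum\gamma_k$ is the dimension, we get

$$\int\prod_kf_k(p_k^tz)\,dz\le|2\pi\Sigma|^{1/2}\prod_k\left(\frac1{\sqrt{2\pi}\,s_k}\int f_k^{1/\gamma_k}\right)^{\gamma_k}. \tag{12}$$

**(C)** (Khatri (1967), Šidák (1967).) If the $r_k$ are jointly normal with mean zero, then $\Pr(|r_k|\le s_k\ \forall k)\ge\prod\Pr(|r_k|\le s_k)$. Integrating over level sets gives $E\prod g_k(r_k)\ge\prod Eg_k(r_k)$ for even functions $g_k\ge0$ that are nonincreasing on $[0,\infty)$.

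**(D)** (Borell (1974).) For an absolute $c>0$, every real log-concave $X$ with $EX^2\le\sigma^2$ satisfies $\Pr(|X|>s)\le2e^{-cs/\sigma}$.

Applying (B) at an extremal inscribed ellipsoid is the method of Ball (1991). Using (C) to bound volumes from below goes back to Gluskin (1989).

We will need two functions,

$$g(s)=(1-s^2)_+^{1/2}e^{s^2/2},\qquad \psi(s)=(16|s|-1)_+^2 .$$

The function $g$ is of the kind allowed in (C). Since $e^{s^2}\ge1+s^2$, it satisfies $g(s)\ge1-s^4$. The function $\psi$ is convex, $\int e^{-\psi}=(2+\sqrt\pi)/16<1/4$, and $e^{-\psi(s)}\le1/2$ for $|s|\ge1/2$.

Since $\psi$ vanishes near zero, integrating the tail bound (D) gives an absolute constant $0<\kappa\le1/32$ such that

$$E\psi(4X)\le Ce^{-\kappa/\sigma}\quad\text{for log-concave $X$ with }EX^2\le\sigma^2\le1. \tag{13}$$

We fix this $\kappa$ from now on.

The first lemma exchanges a hard constraint for a finite penalty and a linear term.

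**Lemma 1** *Let $F$ be log-concave on $\mathbf R^q$ and positive near the origin, and let $a$ be a linear form. Then for some real $\lambda$,*

$$\int_{\{a\ge-1\}}F(\eta)\,d\eta\ \ge\ \int F(\eta)\,e^{\lambda a(\eta)-\psi(a(\eta))}\,d\eta .$$

**Proof:** If $a=0$ or the left side is infinite, take $\lambda=0$. Otherwise let $f$ be the density of the image of $F\,d\eta$ under $a$. It is log-concave by (A), and positive near $0$. It is finite, since by log-concavity one infinite value would make it infinite on an interval near $0$. We must show that

$$\int f(s)e^{\lambda s-\psi(s)}ds\le\int_{-1}^\infty f .$$

If $f(-1)=0$, then $f$ vanishes to the left of $-1$, and $\lambda=0$ works. Otherwise define $\beta$ by $f(-\frac12)=f(-1)e^{-\beta/2}$. Let $D=[-1,-\frac12]$ and $\mu=\int_Df$. By log-concavity, $f(s)\ge f(-1)e^{-\beta(s+1)}$ on $D$, and the reverse inequality holds off $D$.

If $\beta\le0$, then $f\le f(-1)\le2\mu$ on $(-\infty,-1]$. Hence

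$$\int_{-\infty}^{-1}fe^{-\psi}\le\frac\mu2\le\int_Df\,(1-e^{-\psi}),$$

and $\lambda=0$ works.

If $\beta>0$, take $\lambda=\beta$. Off $D$ we have $f(s)e^{\beta s}\le f(-1)e^{-\beta}\le2\mu$, so this region contributes at most $\mu/2$. On $D$ we have $e^{\beta s-\psi(s)}\le1/2$, so $D$ also contributes at most $\mu/2$. The total is at most $\mu\le\int_{-1}^\infty f$. □

The second lemma bounds an integral over an orthant in a way that is unaffected by linear terms. It combines (A) with the measure decomposition of Eldan (2020), in the Gaussian channel form given by El Alaoui and Montanari (2021).

**Lemma 2** *Let $G\succeq I$ be a symmetric $q\times q$ matrix. There is a log-concave random vector $X$, with mean zero and covariance $G^{-1}$, such that for every convex $V:\mathbf R^q\to\mathbf R$ of at most quadratic growth,*

$$\ln\int_{[-1,\infty)^q}e^{-V(\eta)}d\eta\ \ge\ q-\tfrac12\ln|G|-EV(X).$$

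**Proof:** Let $\xi$ have independent coordinates with density $e^{-1-s}$ on $[-1,\infty)$. It has mean zero, covariance $I$ and differential entropy $H(\xi)=q$. Let $W$ be an independent standard normal vector, and put

$$M=(G-I)^{1/2},\qquad Y=M\xi+W,\qquad\hat\xi=MG^{-1}Y,\qquad X=\xi-\hat\xi .$$

Then $Y$ has covariance $G$. The vector $X$ is log-concave, with mean zero and covariance $I-MG^{-1}M=G^{-1}$. Since the normal law maximizes entropy for a given covariance,

$$H(\xi\mid Y)=H(\xi)+H(W)-H(Y)\ge q-\tfrac12\ln|G|.$$

Let $F(p)=\int_{[-1,\infty)^q}e^{-V(\eta-p)}d\eta$. This function is positive, and log-concave by (A). We may assume $F(0)<\infty$. Then $F$ is finite everywhere, because $F(p)F(-p)\le F(0)^2$.

For any density $\rho$ on the orthant, Jensen's inequality gives

$$\ln F(p)\ge H(\rho)-\int\rho(\eta)V(\eta-p)\,d\eta .$$

Apply this with $p=\hat\xi$ and with $\rho$ the conditional density of $\xi$ given $Y$, and average over $Y$. We obtain

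$$E\ln F(\hat\xi)\ge H(\xi\mid Y)-EV(X).$$

Finally, $\ln F(0)\ge E\ln F(\hat\xi)$, since $\ln F$ is concave and $E\hat\xi=0$. □

## 5 Analysis for Active Stocks.

We begin with the case in which (3) makes sense. In this section only, $y_i$ and $u_j$ are evaluated at $b^*$, and $\Sigma=(nJ_n(b^*))^{-1}$. Put $h_i^*=y_i^t\Sigma y_i$ and $\sigma_j^2=u_j^t\Sigma u_j$. Then $0\le h_i^*\le1$ and $\sum h_i^*=m-1$.

**Theorem 1** *Suppose that $b^*$ is interior and $J_n(b^*)$ is nonsingular. Then, whatever $m$ and $n$ may be,*

$$e^{-4\sum_i(h_i^*)^2}\prod_{j=1}^m\Pr(\sigma_j|N|\le1)\ \le\ \frac{\hat S_n}{L_n}\ \le\ e^{\frac1{12}\sum_i(h_i^*)^2}. \tag{14}$$

**Remarks:** Under Cover's hypotheses the $y_i$ and $u_j$ are bounded and $J_n(b^*)$ has a nonsingular limit. Thus $h_i^*$ and $\sigma_j^2$ are $O(1/n)$, and (14) gives his theorem with the rate $\hat S_n/L_n=1+O(1/n)$. For fixed $m$, it is enough that $\max h_i^*\to0$ and $\max\sigma_j\to0$. Neither boundedness nor convergence is needed.

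**Proof:** By (6), $\hat S_n/L_n=Q/|2\pi\Sigma|^{1/2}$.

For the upper bound, optimality of $b^*$ gives $\sum y_i=0$. Hence

$$Q\le\int\prod_i f(y_i^tz)\,dz,\qquad f(s)=(1+s)_+e^{-s}.$$

Discard the days with $y_i=0$, and apply (12) with $\gamma_i=s_i^2=h_i^*$. For $k=1/h$, Stirling's bound gives

$$\int f^k=e^k\,\Gamma(k)\,k^{-k}\le\sqrt{2\pi h}\;e^{h/12}.$$

Day $i$ therefore contributes at most $e^{(h_i^*)^2/12}$ to the product in (12).

For the lower bound, restrict (6) to the symmetric set on which all $|u_j^tz|\le1$. There $|y_i^tz|\le1$, by (7). The arithmetic mean of the integrand at $z$ and $-z$ is at least the geometric mean, which is

$$\prod_i\big(1-(y_i^tz)^2\big)^{1/2}=e^{-z^t\Sigma^{-1}z/2}\prod_ig(y_i^tz).$$

By (C),

$$\frac Q{|2\pi\Sigma|^{1/2}}\ge\prod_iEg\big(\sqrt{h_i^*}\,N\big)\prod_j\Pr(\sigma_j|N|\le1).$$

If $h^2\le1/8$, then $Eg(\sqrt hN)\ge1-3h^2\ge e^{-4h^2}$. If $1/8\le h^2\le1$, then $Eg(\sqrt hN)\ge Eg(N)=\sqrt{\pi/8}>e^{-1/2}\ge e^{-4h^2}$. □

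## 6 Main Theorem.

We now drop all conditions on the market. Fix any maximizer $(b,\Sigma)$ of (4), with multipliers $\omega_j$ as in Proposition 2, and define

$$\Delta_n=\sum_{i=1}^nh_i^2+\sum_{j=1}^m(1-\omega_j)\,e^{-\kappa/\sqrt{v_j}}. \tag{15}$$

By (10), $\Delta_n\le1+2d\le1+2\operatorname{rank}J_n$.

**Theorem 2** *There is an absolute constant $C$ such that for all $m\ge2$, all $n\ge0$, and all nonzero $x_1,\dots,x_n\in\mathbf R_+^m$,*

$$\frac14\sum_{i=1}^nh_i^2\ \le\ \ln\frac{\tilde S_n}{\hat S_n}\ \le\ C\Delta_n. \tag{16}$$

**Proof:** By (6) and (11), we must compare $Q$ with $|2\pi\Sigma|^{1/2}e^{\sum\omega_j/2}$.

*Upper bound on $Q$.* By (9), the integrand in (6) is unchanged if we multiply it by $\exp(-\sum(1+h_i)y_i^tz-\sum\omega_ju_j^tz)$. Dropping the constraints with $\omega_j=0$, we get

$$Q\le\int\prod_{i:\,y_i\ne0}f_i(y_i^tz)\prod_{j:\,\omega_j>0}\varphi_j(u_j^tz)\,dz,$$

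where $f_i(s)=(1+s)_+e^{-(1+h_i)s}$ and $\varphi_j(s)=e^{-\omega_js}1\{s\ge-1\}$. Apply (12) to the decomposition (8).

A stock has $s_j^2=\tau$ and $\gamma_j=\omega_j$. Since $\int\varphi_j^{1/\omega_j}=e$ and $\sqrt{2\pi\tau}=\sqrt e$, its factor is exactly $e^{\omega_j/2}$.

A day has $s_i^2=\gamma_i=h_i$. With $h=h_i$ and $k=1+1/h$,

$$\frac1{\sqrt{2\pi h}}\int f_i^{1/h}=\frac{e^k\,\Gamma(k)\,k^{-k}}{\sqrt{2\pi h}}\le\frac{e^{h/(12(1+h))}}{\sqrt{1+h}}\le\exp\Big(-\frac{5h}{12(1+h)}\Big)\le e^{-h/4}.$$

Here we used $\ln(1+h)\ge h/(1+h)$ and $h<1/2$. The factor of day $i$ is thus at most $e^{-h_i^2/4}$. This proves the left inequality in (16).

*Lower bound on $Q$.* We integrate the nearly exponential weights and the remaining directions separately.

**(i) Coordinates.** Let $T=\{j:\omega_j\ge1/2\}$, with one stock removed if this set contains all $m$. Let $U$ be the set of other stocks, and let $q$ be the size of $T$. Put

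$$\epsilon_T=\sum_{j\in T}(1-\omega_j),\qquad\epsilon_U=\sum_{j\in U}e^{-\kappa/\sqrt{v_j}}.$$

Since $v_j=1$ on $T$, we have $\epsilon_T\le e^\kappa\Delta_n$. If no stock was removed, then $\epsilon_U\le2\Delta_n$. If one was removed, then every $v_j=1$, and $\epsilon_U=e^{-\kappa}\le\Delta_n$ by (10). Also, $\omega_j>0$ forces $v_j=1$. Hence

$$\epsilon_T+\epsilon_U\le C\Delta_n,\qquad\sum_j\omega_j\le q+e^\kappa\epsilon_U. \tag{17}$$

Any $m-1$ of the $u_j$ are linearly independent. Let $\eta=(u_j^tz)_{j\in T}$ and $\Lambda=(u_j^t\Sigma u_l)_{j,l\in T}$. The matrix $\Lambda$ is positive definite, and its diagonal entries equal $\tau$.

Using the inner product given by $\Sigma^{-1}$, project $z$ onto the subspace $\{\eta=0\}$, and let $\zeta\in\mathbf R^{m-1-q}$ be orthonormal coordinates of the projection. If $Z$ is normal with mean zero and covariance $\Sigma$, then $\eta(Z)$ and $\zeta(Z)$ are independent, with covariances $\Lambda$ and $I$. Thus

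$$z^t\Sigma^{-1}z=\eta^t\Lambda^{-1}\eta+\|\zeta\|^2,\qquad dz=|\Sigma|^{1/2}|\Lambda|^{-1/2}\,d\eta\,d\zeta. \tag{18}$$

If $q=0$ or $q=m-1$, the corresponding integral below is absent.

Let $k$ run over the days and the stocks in $U$. For a day put $p_k=y_i$ and $w_k=1$. For a stock put $p_k=u_j$ and $w_k=\omega_j/\tau$. Write

$$p_k^tz=a_k(\eta)+r_k(\zeta)$$

with linear forms $a_k$ and $r_k$. Under the law of $Z$, the variances of $a_k$ and $r_k$ add to $h_i$ for a day and to $\tau v_j$ for a stock.

Let $\Omega=\operatorname{diag}(\omega_j)_{j\in T}$. Comparing (8) with (18), first at $\eta=0$ and then at $\zeta=0$, gives

$$\sum_kw_kr_k^2=\|\zeta\|^2,\qquad\sum_kw_ka_k^2=\eta^t(\Lambda^{-1}-\Omega/\tau)\,\eta. \tag{19}$$

Taking expectations in the second identity yields

$$\sum_kw_k\,Ea_k(\eta(Z))^2=\epsilon_T. \tag{20}$$

**(ii) Separation.** Restrict (6) to the set where $\eta\in[-1,\infty)^q$, and where $a_k\ge-1/4$ and $|r_k|\le1/4$ for all $k$. This set lies in the domain of integration. The second derivative of the logarithm is at least $-4$ on $[1/2,\infty)$, so on this set

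$$1+r_i+a_i\ge(1+r_i)\exp\Big(\frac{a_i}{1+r_i}-2a_i^2\Big).$$

Consequently,

$$Q\ge|\Sigma|^{1/2}|\Lambda|^{-1/2}\,Q_1Q_2, \tag{21}$$

where

$$Q_1=\inf_{\lambda\in\mathbf R^q}\int_{[-1,\infty)^q}e^{\lambda^t\eta-2\sum_ia_i^2}\prod_k1\{4a_k\ge-1\}\,d\eta,$$

$$Q_2=\int_{\{|r_k|\le1/4\ \forall k\}}\prod_i(1+r_i)\,d\zeta .$$

**(iii) The integral $Q_1$.** Fix $\lambda$, and apply Lemma 1 to the forms $4a_k$ one at a time. At each step the product of the other factors is log-concave and positive near the origin. The integral is therefore at least $\int_{[-1,\infty)^q}e^{-V}$, where

$$V=(\text{a linear form})+2\sum_ia_i^2+\sum_k\psi(4a_k).$$

Apply Lemma 2 with $G=\tau\Lambda^{-1}+I-\Omega$. By (19), $G\succeq I$. Since $\Omega\preceq I$, we also have $G^{-1}\preceq\Lambda/\tau$ and

$$|G\Lambda/\tau|=|I+(I-\Omega)\Lambda/\tau|\le e^{\operatorname{tr}(I-\Omega)\Lambda/\tau}=e^{\epsilon_T}.$$

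We now bound $EV(X)$. The linear form has mean zero. Since $2a^2+\psi(4a)\le Ca^2$ and $G^{-1}\preceq\Lambda/\tau$, the days contribute at most $C\epsilon_T$, by (20). For $j\in U$, the variable $a_j(X)$ is log-concave with second moment at most $v_j$. By (13), these stocks contribute at most $C\epsilon_U$.

None of these bounds depends on $\lambda$. Since $e/\sqrt\tau=\sqrt{2\pi e}$, we obtain

$$Q_1\ge(2\pi e)^{q/2}\,|\Lambda|^{1/2}\,e^{-C(\epsilon_T+\epsilon_U)}. \tag{22}$$

**(iv) The integral $Q_2$.** Symmetrize in $\zeta$ as in Theorem 1, and use $\sum_ir_i^2\le\|\zeta\|^2$ from (19). Then (C), with $\zeta$ standard normal, gives

$$Q_2\ge(2\pi)^{(m-1-q)/2}\prod_iE\big[g(r_i)1\{|r_i|\le\tfrac14\}\big]\prod_{j\in U}\Pr(|r_j|\le\tfrac14).$$

Since $g(s)1\{|s|\le\frac14\}\ge1-256s^4$, the factor of day $i$ is at least $1-768h_i^2$. The factor of stock $j$ is at least $1-2e^{-1/(32v_j)}\ge1-2e^{-\kappa/\sqrt{v_j}}$.

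All the variances are at most one, so every factor is also at least an absolute constant $c_0>0$. For $c_0\le s\le1$ we have $\ln s\ge-(1-s)/c_0$. Therefore

$$Q_2\ge(2\pi)^{(m-1-q)/2}\,e^{-C(\sum h_i^2+\epsilon_U)}. \tag{23}$$

Combining (21)–(23) with (17), we find

$$Q\ge|2\pi\Sigma|^{1/2}\,e^{q/2-C(\sum h_i^2+\epsilon_T+\epsilon_U)}\ge|2\pi\Sigma|^{1/2}\,e^{\frac12\sum\omega_j-C\Delta_n}.$$

This proves the right inequality in (16). □

The error in (16) is never of larger order than one plus the regret. Let $R_n=\ln(S_n^*/\hat S_n)$ and $\tilde R_n=\ln(S_n^*/\tilde S_n)$.

**Corollary** (*Regret on each sequence*)**:** *For every market as in Theorem 2,*

$$\tilde R_n\le R_n\le\tilde R_n+C(1+\operatorname{rank}J_n)\qquad\text{and}\qquad R_n\le C\max(1,\tilde R_n).$$

**Proof:** The first statement follows from (16). For the second, note that admissibility does not depend on the market. Thus (4) gives $\tilde S_n\le S_n^*e^{-d/2}\tilde S_0$. Theorem 2 with $n=0$ gives $\ln\tilde S_0\le C$. Hence $d\le2\tilde R_n+C$, and we substitute this in $R_n\le\tilde R_n+C(1+2d)$. □

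Thus no regret bound for this portfolio can improve on $C\max(1,\tilde R_n)$, on any sequence, by more than an absolute factor and an additive constant.

## 7 Markets with Few Active Stocks.

We now show that (4) is asymptotically exact for regular markets in which the best portfolio holds a few stocks out of many. Let $A$ be the support of $b^*$, and define the *margin* of stock $j$ by

$$\delta_j=1-\frac1n\sum_i\frac{x_{ij}}{b^{*t}x_i}.$$

Optimality of $b^*$ gives $\delta_j=0$ on $A$.

**Definition:** For $0<\delta<1$, a market is *$\delta$-regular* if

(i) $\delta\le x_{ij}\le1/\delta$ for all $i$ and $j$;

(ii) $b_j^*\ge\delta$ for $j\in A$, and $\delta_j\ge\delta$ for $j\notin A$;

(iii) $\frac1n\sum_i(x_i^tw)^2\ge\delta\|w\|^2$ whenever $w$ is supported on $A$ and $\sum w_j=0$.

There are then at most $1/\delta$ active stocks. No rank condition is placed on the others. A market satisfying Cover's hypotheses is, for some $\delta$, eventually $\delta$-regular along his subsequence.

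**Theorem 3** *There is a constant $K$, depending only on $\delta$, such that every $\delta$-regular market with $n\ge Km$ satisfies*

$$e^{-Km/n}\,\tilde S_n\le\hat S_n\le\tilde S_n .$$

**Proof:** Let $\epsilon=m/n$, which we may assume small. Implied constants depend only on $\delta$. By Theorem 2, it suffices to show that $\Delta_n=O(\epsilon)$.

Fix $l\in A$. Given $w\in\mathbf R^m$ with zero sum, apply (iii) to $w-\sum_{j\notin A}w_j(e_j-e_l)$. With (i), this gives

$$\|w\|_1=O\Big(\sum_{j\notin A}|w_j|+\Big(\frac1n\sum_i(x_i^tw)^2\Big)^{1/2}\Big). \tag{24}$$

We first locate the maximizer $b$. Equation (9) says that the vector $\sum(1+h_i)x_i/b^tx_i+\sum\omega_je_j/b_j$ has equal coordinates. Taking its inner product with $b$ and using (10), we find

$$\sum_i(1+h_i)\frac{x_{ij}}{b^tx_i}+\frac{\omega_j}{b_j}=n+m-1\quad\text{for all }j. \tag{25}$$

Averaging (25) with weights $b_j^*$ gives

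$$\ln\frac{S_n^*}{S_n(b)}\le\sum_i\Big(\frac{b^{*t}x_i}{b^tx_i}-1\Big)\le m-1 .$$

Let $s_i=b^tx_i/b^{*t}x_i-1$. These numbers are bounded, and $\sum s_i=-n\sum\delta_jb_j$. Hence, for some $c>0$ depending on $\delta$,

$$\ln\frac{S_n^*}{S_n(b)}=-\sum_i\ln(1+s_i)\ge n\delta\sum_{j\notin A}b_j+c\sum_is_i^2 .$$

Thus $\sum_{j\notin A}b_j$ and $\frac1n\sum s_i^2$ are $O(\epsilon)$. By (24), $\|b-b^*\|_1=O(\sqrt\epsilon)$. In particular, $b_j\ge\delta/2$ on $A$.

Next let $j\notin A$. Since $d\le m$, equation (25) yields

$$\omega_j/b_j\ge n\big(\delta-O(\sqrt\epsilon)\big)\ge n\delta/2,$$

so $b_j=O(1/n)$. Choose $z$ with $\bar z=b_j(e_j-e_l)$. By Cauchy–Schwarz and (8),

$$1=(u_j^tz)^2\le\tau\,z^t\Sigma^{-1}z=\omega_j+O(nb_j^2).$$

Hence $\sum_{j\notin A}(1-\omega_j)=O(\epsilon)$, and (10) gives $d=O(1)$.

Finally, apply (24) to $w=\bar Z$, where $Z$ is normal with mean zero and covariance $\Sigma$. We have $E\bar Z_j^2\le b_j^2$ and $\sum_iE(x_i^t\bar Z)^2=O(d)$. Therefore

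$$E\|\bar Z\|_1^2=O(\epsilon^2+1/n)=O(\epsilon).$$

It follows that $\sum h_i^2\le d\max h_i=O(\epsilon)$, and that $v_j=O(\epsilon)$ for $j\in A$. Every part of (15) is thus $O(\epsilon)$. □

## 8 Examples.

*A horse race.* Let each of $e_1,\dots,e_m$ occur $n/m\ge3$ times. Take $b$ uniform and $\Sigma=(nJ_n(b))^{-1}$. By symmetry, $h_i=\tau v_j=(m-1)/n<\tau$, and (8) and (9) hold with all $\omega_j=0$. By Proposition 1 this pair is a maximizer, so $\tilde S_n=L_n$. Both bounds in (16) are of order $m^2/n$:

$$\frac{(m-1)^2}{4n}\le\ln\frac{L_n}{\hat S_n}\le\frac{Cm^2}n .$$

Thus (3) holds for these markets if and only if $m^2/n\to0$, and the order of the exponent in the lower bound of (14) is correct. Taking $n=3m$ shows that the dependence on the rank in (5) cannot be improved for the formula (4).

*One good stock.* Let $x_i=(1,\frac12,\dots,\frac12)^t$ on every day. Laplace's method at the boundary, valid for fixed $m$, gives $\hat S_n\sim(m-1)!\,(2/n)^{m-1}$. However,

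$$\hat S_n=(m-1)\int_0^1s^{m-2}\Big(1-\frac s2\Big)^nds\le(m-1)!\Big(\frac2n\Big)^{m-1}\prod_{k=1}^{m-1}\Big(1+\frac kn\Big)^{-1},$$

as we see by extending the integral to $[0,2]$. The classical approximation is therefore too large by an unbounded factor when $m^2/n\to\infty$. This market is $\frac12$-regular, so $\hat S_n\sim\tilde S_n$ whenever $m/n\to0$.

*A factor market.* Let $x_{ij}=\alpha_i+\sum_{l=1}^k\beta_{jl}f_{il}>0$, with arbitrary factors $f_{il}$ and loadings $\beta_{jl}$. Then $\operatorname{rank}J_n\le k$, so (3) is undefined for $m>k+1$. Theorem 2 gives $\hat S_n$ within a factor $e^{C(1+2k)}$, for any number of stocks and days.

## 9 Concluding Remarks.

The results describe Cover's strategy and do not alter it. They replace an asymptotic statement about regular markets by two-sided bounds that hold at each time on each market.

The formula is not asymptotically exact on every market. For two identical stocks, $\tilde S_n/\hat S_n=e/2$ at all times. We have not optimized $C$ or $\kappa$, so Theorem 1 is the better numerical tool where it applies.

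The proof of Theorem 2 uses log-concavity, which the Dirichlet$(\frac12,\dots,\frac12)$ weighting of Cover and Ordentlich (1996) lacks. The lower bound of Theorem 1 does extend to that weighting. Its density $\rho$ satisfies $\rho(b^*+\bar z)\rho(b^*-\bar z)\ge\rho(b^*)^2$, so the same symmetrization applies with $\rho(b^*)$ in place of $(m-1)!$. We do not know whether an analogue of Theorem 2 holds for it.
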